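# HOW MANY RESTARTS? THE SHAPE OF THE LEAST MEDIAN OF SQUARES OBJECTIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given $n$ observations and $p$ parameters, the least median of squares fit minimizes $f(\theta)=\operatorname{median}|y_i-x_i\cdot\theta|$, a function with on the order of $n^p$ local minima. Steele and Steiger left open how many restarts a descent method needs to reach a given accuracy. We answer this for fixed $p$ and independent observations from a smooth distribution with a light-tailed continuous design and a unique, nondegenerate population fit.

With probability tending to one, we determine $f(\theta)-\min f$ for all $\theta$ at once, up to a power of $\log n$. It follows that short-step descent with a slope tolerance does no better than blind sampling, up to such a factor, and needs at least $n^{p-o(1)}$ restarts to find the optimum. In contrast, exact line searches in random directions need no restarts. After a polylogarithmic expected number of them, one Chebyshev fit gives the exact global minimizer, although without a certificate.

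## 1 INTRODUCTION

Given $n$ observations $z_i=(x_i,y_i)$, where $x_i\in\mathbb R^p$ has first coordinate 1, put $h=\lfloor n/2\rfloor+1$ and

$$f(\theta)=\text{the $h$-th smallest of }|y_1-x_1\cdot\theta|,\ldots,|y_n-x_n\cdot\theta|. \tag{1}$$

A minimizer $\theta^*$ is Rousseeuw's least median of squares (LMS) fit [2]. We write $w^*=f(\theta^*)$. Fitting a line in the plane is the case $p=2$.

The first programs for this problem used gradient steps and line searches from several starting points. Steele and Steiger [1] observed that nobody knew how many starts a given accuracy requires. They showed that $f$ can have quadratically many local minima in the plane, and turned to enumeration. Krivulin [3] later showed that data in general position give $\binom{p+\lfloor (n-1)/2\rfloor}{p}$ local minima. Exact algorithms run in time $O(n^2)$ in the plane [4] and about $n^p$ in general [5]. Practice has continued to rely on random starts, whose shortcomings are discussed by Hawkins and Olive [6].

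The number of local minima does not by itself decide whether a search succeeds. What matters is how deep they are and where they lie. Define

$$\omega(r)=\begin{cases} r, & 0\le r\le 1/n,\\ \sqrt{r/n}, & 1/n\le r\le n^{-1/3},\\ r^2, & n^{-1/3}\le r\le 1,\\ r, & r\ge 1,\end{cases} \tag{2}$$

and let $\rho$ be the inverse function of $\omega$. In the next section we prove, under conditions (H1)–(H3) below, that with high probability $f(\theta)-w^*$ is within a polylogarithmic factor of $\omega(|\theta-\theta^*|)$ for every $\theta$. Thus every sublevel set of $f$ lies between two balls about $\theta^*$ whose radii have polylogarithmic ratio.

The last section draws three consequences. Each holds under the same conditions and up to powers of $\log n$.

- To reach $f\le w^*+\eta$, short-step descent with a slope tolerance needs $\eta^{-p/2}$ uniform random starts when $n^{-2/3}\le\eta\le1$. It needs $(n\eta^2)^{-p}$ starts when $1/n\le\eta\le n^{-2/3}$.
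- Line search in random directions, followed by one Chebyshev fit, finds $\theta^*$ exactly from a single start in polylogarithmically many steps. So does a search that merely evaluates $f$ at random distances from the best point so far.
- Replacing $k\le n^{1/3}$ observations, in the worst possible way, moves the fit by at most $k^2/n$.

The following picture explains the square root in (2). Moving the optimal strip a distance $r$ exchanges about $nr$ observations, so the number it covers fluctuates by about $\sqrt{nr}$. The difficulty is to show that the change is a loss of nearly this size for *every* displacement, measured from an optimum that depends on all the data.

The closest earlier work is that of Kim and Pollard [7], who found the limiting form of the LMS problem at the single scale $r\approx n^{-1/3}$. Lemma 1 below is a standard argument of their kind. Their limit theorem does not resolve the scales between $1/n$ and $n^{-1/3}$, which an exact search must cross. Caponnetto and Rakhlin [8] proved in great generality that the set of near-minimizers of an empirical risk shrinks in diameter. For one-dimensional Brownian motion, adaptive optimization with polylogarithmically many evaluations is known [9].

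Our Main Lemma changes the data so as to handicap the competitors of the optimum while keeping the optimum recognizable. That idea comes from the isolation lemma [10], particularly Ta-Shma's proof of it [11]. The two searches we analyze are also old, and have been studied for convex or unimodal functions [12, 13].

Throughout, $p\ge2$ is fixed and the $z_i$ are independent with a common law $P$. Write $S(\theta,w)=\{(x,y):|y-x\cdot\theta|\le w\}$ for a strip, and $\Phi(\theta,w)=P(S(\theta,w))$. We assume the following.

**(H1)** $E e^{a|x|}<\infty$ for some $a>0$. For some $\alpha\in(0,1]$, we have $P(|x\cdot v|\le t)\le Ct^\alpha$ for all unit vectors $v$ and all $t>0$.

**(H2)** Given $x$, the response has a density $q(y\mid x)$ that is bounded and Lipschitz in $y$, uniformly in $x$.

**(H3)** There are $\theta_0,w_0$ such that $\Phi(\theta_0,w_0)=1/2$ and
$$\Phi(\theta,w_0)\le \tfrac12-c\min(|\theta-\theta_0|^2,1)\quad\text{for all }\theta.$$
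With positive probability, both of the numbers $q(x\cdot\theta_0\pm w_0\mid x)$ are positive.

These conditions hold, for example, in the linear model with nondegenerate Gaussian regressors and independent Gaussian errors. They do not require a linear model, symmetry or constant variance. Smoothly distributed outliers, including leverage points, are allowed as long as the mixture satisfies the three conditions.

The letters $c,C$ denote positive constants that depend only on $P$ and $p$ and may change from line to line. We take $n$ sufficiently large, and let $\ell$ be any number with
$$\log n\le\ell\le n^{1/100}.$$
The main case is $\ell=\log n$; larger values give smaller failure probabilities. By (H1), any $p$ of the $x_i$ are almost surely linearly independent, so the minimizers of $f$ form a nonempty compact set. Until uniqueness is proved, $\theta^*$ means the lexicographically first minimizer.

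## 2 STRUCTURE OF THE OBJECTIVE FUNCTION

To *refit* at $\theta$ means to take $h$ observations with the smallest absolute residuals at $\theta$ and compute their Chebyshev (minimax) fit.

**Theorem 1.** *Assume (H1)–(H3). There is $b=b(p,\alpha)$ such that, with $K=\ell^b$, the following hold with probability at least $1-C/\ell$. The minimizer $\theta^*$ is unique, and*

$$K^{-1}\omega(|\theta-\theta^*|)\le f(\theta)-w^*\le K\,\omega(|\theta-\theta^*|)\qquad\text{for all }\theta\in\mathbb R^p. \tag{3}$$

*Moreover, refitting at any $\theta$ with $f(\theta)\le w^*+1/(Kn)$ gives exactly $\theta^*$.*

The proof has three parts. Lemma 1 gives the upper bound, and the lower bound at large distances. The Main Lemma treats intermediate distances, and the Little Lemma treats the smallest ones.

We begin with some facts about $P$. Put
$$d_{\theta,w}(z)=\frac{|y-x\cdot\theta|-w}{|x|}.$$
Since $|x|\ge1$, we have $|d_{\theta,w}-d_{\theta',w'}|\le|\theta-\theta'|+|w-w'|$. By (H2),

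$$P(|d_{\theta,w}|\le t\mid x)\le Ct|x|,\qquad P(|d_{\theta,w}|\le t)\le Ct. \tag{4}$$

Differentiation under the expectation shows that $\nabla\Phi$ is Lipschitz on $w>0$. By (H3), $\nabla_\theta\Phi(\theta_0,w_0)=0$.

Fix a small constant $r_0>0$, and call $S(\theta,w)$ *central* if $|\theta-\theta_0|+|w-w_0|\le4r_0$. Whenever the strips involved are central and $w'\ge w$,

$$\Phi(\theta,w')-\Phi(\theta,w)\ge c(w'-w),\qquad P\big(S(\theta',w)\setminus S(\theta,w)\big)\ge c|\theta'-\theta|. \tag{5}$$

Indeed, by (H2) and (H3) there is a bounded set $X_0$ of values of $x$, of positive probability, on which $q\ge c$ near both edges of $S(\theta_0,w_0)$. This gives the first inequality. For $x\in X_0$, the difference of strips in the second is an interval of length $|x\cdot(\theta'-\theta)|$ near one of those edges. By (H1), that length is at least $c|\theta'-\theta|$ on half of the mass of $X_0$.

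The set
$$D=\{z:d_{\theta_0,w_0}(z)>4r_0\}$$
meets no central strip. By (4), $P(D)\ge1/4$ if $r_0$ is small enough.

Let $N(G)$ be the number of observations in $G$, and write $N(\theta,w)=N(S(\theta,w))$. Thus $f(\theta)\le w$ exactly when $N(\theta,w)\ge h$.

Consider all Boolean combinations $G$ of two sets of the form $\{d_{\theta,w}\le t\}$ or $\{d_{\theta,w}<t\}$. They are semialgebraic of bounded complexity, so they form a Vapnik–Chervonenkis class and cut only $n^{O(1)}$ subsets from a sample. The relative deviation inequalities for such a class [14, Section 5.1] give, with probability $1-O(1/n)$,

$$|N(G)-nP(G)|\le C\big(\sqrt{nP(G)\ell}+\ell\big)\quad\text{for all such }G. \tag{6}$$

Call a sample *typical* if (6) holds, $\max|x_i|\le C\ell$, and any $p$ of the $x_i$ are independent. A sample is typical with probability $1-O(1/n)$. Finally, put
$$\Delta(\theta)=\frac{h-N(\theta,w^*)}{n},\qquad \tau=(\ell/n)^{1/3}.$$

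**Lemma 1.** *For a typical sample, the following hold for every $\theta$, with $r=|\theta-\theta^*|$.*

(i) $|\theta^*-\theta_0|\le C\tau$ *and* $|w^*-w_0|\le C\sqrt{\ell/n}$.

(ii) *For $s\ge0$, the difference $N(\theta,w^*+s)-N(\theta,w^*)$ is at most $C(ns+\ell)$. It is at least $cns-C\ell$ if $r,s\le r_0$.*

(iii) $N(\theta,w^*)\le h+C\ell$, *and* $f(\theta)-w^*\ge c\Delta(\theta)-C\ell/n$.

(iv) *If $r\ge C\tau$, then $\Delta(\theta)\ge c\min(r^2,1)$ and $f(\theta)-w^*\ge c\min(r^2,r)$.*

(v) *Both $\Delta(\theta)$ and $f(\theta)-w^*$ are at most $C\big(r^2+\sqrt{r\ell/n}+\ell/n\big)$.*

**Proof:** Put $e=\sqrt{\ell/n}$. By (6), $|N/n-\Phi|\le Ce$ on all strips. Applying (5) at $\theta_0$ gives $w^*\le w_0+Ce$. By (4) it follows that $\Phi(\theta^*,w_0)\ge1/2-Ce$, so $|\theta^*-\theta_0|=o(1)$ by (H3). Since $\Phi(\theta^*,w_0)\le1/2$, applying (5) at $\theta^*$ gives $w^*\ge w_0-Ce$. This proves the second half of (i), and (ii) follows from (4)–(6).

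The interior of $S(\theta,w^*)$ contains fewer than $h$ observations, and its boundary contains at most $C\ell$ by (6). This is the first half of (iii). The second half is (ii) with $s=f(\theta)-w^*$.

Apply (4) and (6) to the two set differences of $S(\theta,w^*)$ and $S(\theta',w^*)$. The result is

$$\Big|\Delta(\theta)-\Delta(\theta')+\Phi(\theta,w^*)-\Phi(\theta',w^*)\Big|\le C\Big(\sqrt{|\theta-\theta'|\,\ell/n}+\ell/n\Big). \tag{7}$$

Let $u=|\theta-\theta_0|$. If $u\le1$, then (H3) and the Lipschitz property of $\nabla\Phi$ give $\Phi(\theta,w^*)-\Phi(\theta_0,w^*)\le-cu^2+Cue$. Using (7) with $\theta'=\theta_0$, and then (iii), we obtain
$$\Delta(\theta)\ge cu^2-C\big(\sqrt{u\ell/n}+\ell/n\big).$$
If $u\ge1$, then (H3) directly gives $\Delta(\theta)\ge c-Ce$. Hence $\Delta(\theta)\ge c\min(u^2,1)$ whenever $u\ge C\tau$. Since $\Delta(\theta^*)\le0$, this completes (i) and proves the first half of (iv).

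By (iii), the second half of (iv) follows for bounded $r$. For large $r$, choose $t_0>0$ with $P(|x\cdot v|\le2t_0)\le1/8$ for all unit $v$. Then
$$\Phi(\theta,t_0u)\le 1/8+P(|y-x\cdot\theta_0|\ge t_0u)\le1/4,$$
so $f(\theta)>t_0u$. This proves (iv).

By (i), $|\nabla_\theta\Phi(\theta^*,w^*)|\le C\tau$. So (7) with $\theta'=\theta^*$ gives
$$\Delta(\theta)\le C\big(\tau r+r^2+\sqrt{r\ell/n}+\ell/n\big).$$
Since $\tau r\le r^2+\sqrt{r\ell/n}$, this proves (v) for $\Delta$. For $r$ below a small constant, the lower bound in (ii) converts it into the bound for $f$. For larger $r$, note that $\Phi(\theta,C(1+u))\ge3/4$, whence $f(\theta)\le C(1+u)\le Cr^2$. ■

Below the distance $\tau$, the error term in (7) exceeds the drift, and deviation inequalities give no lower bound. Instead we construct a second sample that has the margin we want, and show that its law is almost that of the first.

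**Main Lemma:** *Fix $r$ with $\ell^{10}/n\le r\le r_0$, and put $k=\sqrt{nr}/\ell^3$. With probability at least $1-C\ell^{-5/2}$,*

$$N(\theta,w^*)\le h-k\quad\text{for every $\theta$ with } r\le|\theta-\theta^*|\le2r. \tag{8}$$

**Proof:** Note that $\ell^2\le k\le\sqrt n$. For a sample $\mathbf z$ with optimum $(\theta^*,w^*)$, define its *rim*
$$A(\mathbf z)=\{z:0<d_{\theta^*,w^*}(z)\le2r\}\setminus D.$$
For a typical sample, removing $D$ has no effect, by Lemma 1(i).

Put $\lambda=Mk/(nr)$, where $M$ is a large constant; then $\lambda<1$. Select each observation in the rim independently with probability $\lambda$. Replace each selected observation by an independent draw from $P(\,\cdot\mid D)$. Let $J$ be the set of selected indices, $\mathbf z'$ the new sample, and $N'$ its counting function.

*Step 1. Every competitor loses points.* Suppose that $\mathbf z$ is typical and $r\le|\theta-\theta^*|\le2r$. The set $S(\theta,w^*)\setminus S(\theta^*,w^*)$ lies in the rim, and by (5) and (6) it contains at least $cnr$ observations. Choose $M$ so that the expected number selected from it is at least $4k$. By Chernoff's inequality, fewer than $2k$ are selected with probability at most $e^{-k/2}$.

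As $\theta$ varies, only $n^{O(1)}$ subsets of the sample arise, while $k\ge\log^2n$. Also the rim contains at most $Cnr$ observations, so $|J|\le Ck$ except with probability $e^{-k}$. Hence, with probability $1-O(1/n)$:

- $\mathbf z$ is typical;
- each of these competing strips loses at least $2k$ observations;
- $|J|\le Ck$.

Call this event *success*.

*Step 2. The optimum is unchanged.* Assume success. If $|\theta-\theta^*|\le2r_0$ and $w\le w^*$, then $S(\theta,w)$ lies in a central strip and misses $D$. So $N'(\theta,w)\le N(\theta,w)$. If $|\theta-\theta^*|>2r_0$, then Lemma 1(iv) gives $N'(\theta,w^*)\le h-cn+Ck<h$. The strip $S(\theta^*,w^*)$ itself loses nothing.

Thus the new minimum value is $w^*$, and the new minimizers form a subset of the old ones that contains $\theta^*$. In particular the two samples have the same optimum, and
$$A(\mathbf z')=A(\mathbf z).$$
By Lemma 1(iii), each competitor of Step 1 now has $N'(\theta,w^*)\le h+C\ell-2k\le h-k$. So $\mathbf z'$ satisfies (8).

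*Step 3. The law of the new sample.* For any sample $\mathbf z'$, put $A=A(\mathbf z')$, $\gamma=P(A)/P(D)$, and
$$L(\mathbf z')=(1-\lambda)^{N'(A)}(1+\lambda\gamma)^{N'(D)}.$$
We claim that, for every measurable set $E$ of samples,

$$\Pr\big(\mathbf z'\in E,\ A(\mathbf z')=A(\mathbf z)\big)\le\int_E L\,dP^n. \tag{9}$$

Fix $J$. With respect to independent $P$-distributed variables $z_1,\ldots,z_n$ and $(z'_j)_{j\in J}$, the outcome in which exactly $J$ is selected has density
$$(1-\lambda)^{\#\{i\notin J:\ z_i\in A(\mathbf z)\}}\prod_{j\in J}\frac{\lambda\,\mathbf 1[z_j\in A(\mathbf z)]\,\mathbf 1[z'_j\in D]}{P(D)}.$$
On the event in (9), we may write $A(\mathbf z')$ for $A(\mathbf z)$ in this expression. Having done so, drop the requirement that the two rims agree; this can only increase the integral.

The discarded observations $z_j$, $j\in J$, now occur only in their own indicators. Integrating them out, and recalling that $A\cap D=\emptyset$, leaves
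$$(1-\lambda)^{N'(A)}(\lambda\gamma)^{|J|}\,\mathbf 1[z'_j\in D\text{ for all }j\in J]$$
to be integrated over $E$ against $P^n$. The sum of these expressions over $J$ is $L$. This proves (9).

*Step 4. The density is close to one or smaller.* Since $\gamma P(D)=P(A)$,
$$\log L\le-\lambda\big(N'(A)-nP(A)\big)+\lambda\gamma\big(N'(D)-nP(D)\big).$$
On success, these two counts differ from those of the typical sample $\mathbf z$ by $|J|\le Ck$. Both $P(A)$ and $\gamma$ are at most $Cr$. So (6) gives
$$\log L\le C\lambda\big(\sqrt{nr\ell}+k\big)+C\lambda r\big(\sqrt{n\ell}+k\big)\le C\lambda\sqrt{nr\ell}\le C_1\ell^{-5/2}.$$

Let $E$ be the set of samples that satisfy (8) and have $\log L\le C_1\ell^{-5/2}$. Success implies the event in (9). Therefore
$$1-O(1/n)\le\exp(C_1\ell^{-5/2})\,P^n(E),$$
which proves the lemma. ■

Put $r_1=\ell^{10}/n$, and apply the Main Lemma to the $O(\log n)$ radii $2^jr_1\le r_0$, $j\ge0$. Call a sample *stable* if it is typical and satisfies (8) at all these radii. This has probability $1-O(1/\ell)$.

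For a stable sample and $r=|\theta-\theta^*|\in[r_1,C\tau]$, we have
$$\Delta(\theta)\ge c\ell^{-3}\sqrt{r/n}\ge c\ell^2/n,\qquad \omega(r)\le C\sqrt{r\ell/n}.$$
Combining this with Lemma 1(iii) and (iv), we find that for all $r\ge r_1$,

$$\Delta(\theta)\ge\ell^{-4}\min(\omega(r),1),\qquad f(\theta)-w^*\ge\max\big(\ell^{-4}\omega(r),\ c\ell^2/n\big). \tag{10}$$

It remains to exclude flat directions and near ties within distance $r_1$ of $\theta^*$. Call an index $i$ *near* if $|d_{\theta^*,w^*}(z_i)|\le2r_1$. For a set $B$ of $p+1$ indices, let $\sum_{j\in B}\nu_jx_j=0$ be the linear dependence with $\sum|\nu_j|=1$. It is unique up to sign. Put
$$w_B=\Big|\sum_{j\in B}\nu_jy_j\Big|,\qquad \kappa=\ell^{-(20p+2)/\alpha},\qquad \eta_0=\kappa\,\ell^{-20p-13}/n.$$

**Little Lemma.** *With probability $1-O(1/\ell)$ the sample is stable and has the following properties.*

(a) *The matrix formed by any $p$ near vectors $x_i$ has least singular value at least $\kappa$.*

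(b) *For every set $B$ of $p+1$ near indices, all $|\nu_j|\ge\kappa/\ell^2$.*

(c) *For any two distinct such sets, $|w_B-w_{B'}|>\eta_0$.*

**Proof:** For a set $I$ of at most $2p+2$ indices, let $(\theta_I,w_I)$ be the optimum after the observations in $I$ are deleted, with $h$ unchanged. On a stable sample, Lemma 1(ii) at $\theta^*$ gives
$$w^*\le f(\theta_I)\le w_I\le w^*+C\ell/n.$$
So $|\theta_I-\theta^*|<r_1$ by (10). Every near observation therefore lies in
$$Y_I=\{z:|d_{\theta_I,w_I}(z)|\le4r_1\}.$$
This set is independent of the observations indexed by $I$, so we may apply (4) to them.

If (a) fails for a set $I$ of size $p$, then for some $j\in I$ we have $|x_j\cdot v|\le\sqrt p\,\kappa$, where $v$ is a unit normal to the other $p-1$ vectors. By (4), (H1) and the Cauchy–Schwarz inequality, the probability that this happens and all $p$ observations lie in $Y_I$ is at most $Cr_1^p\kappa^{\alpha/2}$. The sum over $I$ and $j$ is at most $C\ell^{10p}\kappa^{\alpha/2}=C/\ell$.

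Property (a) implies (b), because
$$C\ell\,|\nu_j|\ge|\nu_jx_j|=\Big|\sum_{i\ne j}\nu_ix_i\Big|\ge\kappa(1-|\nu_j|)/\sqrt p .$$

Suppose that (b) holds and (c) fails for $B,B'$. Put $I=B\cup B'$ and $m=|I|$, and choose $j\in B\setminus B'$. The other $m-1$ observations in $I$ lie in $Y_I$, an event of probability at most $Cr_1^{m-1}$. Given everything except $y_j$, and given $|\nu_j|\ge\kappa/\ell^2$, the inequality $|w_B-w_{B'}|\le\eta_0$ confines $y_j$ to a set of length at most $4\eta_0\ell^2/\kappa$. By (H2), the sum of the probabilities over all $B,B'$ is at most
$$C(nr_1)^{2p+1}\,n\eta_0\ell^2/\kappa=C/\ell.\qquad■$$

Call a sample *good* if it is stable and satisfies (a)–(c).

**Proof of Theorem 1:** Take a good sample and write $r=|\theta-\theta^*|$. For $1/n\le r\le1$, the upper bound in (3) follows from Lemma 1(v). For other $r$ it follows because $f$ is Lipschitz with constant $\max|x_i|\le C\ell$. For $r\ge r_1$, the lower bound is (10).

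Now suppose that $f(\theta)\le w^*+\eta_0$. Let $H$ index $h$ smallest absolute residuals at $\theta$, and put $g(t)=\max_{i\in H}|y_i-x_i\cdot t|$. Let $\theta'$ be any minimizer of $g$. Since $f\le g$,
$$w^*\le f(\theta')\le g(\theta')\le g(\theta)=f(\theta)\le w^*+\eta_0.$$
So $|\theta'-\theta^*|<r_1$ by (10).

At the minimum of $g$, the origin is a convex combination of vectors $\sigma_jx_j$, where $j$ ranges over the indices attaining the maximum and $\sigma_j$ is the sign of the residual. By Carathéodory's theorem, and because any $p$ of the $x_j$ are independent, there is such a combination supported on a set $B\subset H$ of exactly $p+1$ indices. Its weights are the $|\nu_j|$. These indices are near, and
$$g(\theta')=\sum_{j\in B}|\nu_j|\,\sigma_j(y_j-x_j\cdot\theta')=w_B .$$
The same construction with $\theta=\theta'=\theta^*$ gives a set $B^*$ with $w_{B^*}=w^*$. By (c), $B=B^*$. Hence $B^*\subset H$ and $g(\theta')=w^*$.

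For any $t$, and with the signs taken at $\theta^*$, put $a_j=\sigma_jx_j\cdot(\theta^*-t)$ for $j\in B^*$. Then $\sigma_j(y_j-x_j\cdot t)=w^*+a_j$ and $\sum|\nu_j|a_j=0$. By (b) and then (a),
$$\max_j a_j\ge(\kappa/\ell^2)\max_j|a_j|\ge\kappa^2\ell^{-3}|t-\theta^*|.$$
Therefore $g(t)\ge w^*+\kappa^2\ell^{-3}|t-\theta^*|$. Taking $t=\theta'$ shows that the refit is $\theta^*$. Taking $t=\theta$ gives $f(\theta)-w^*\ge\kappa^2\ell^{-3}r$.

In the remaining case, $r<r_1$ and $f(\theta)>w^*+\eta_0$, so $f(\theta)-w^*\ge(\eta_0/r_1)r$. Since $\omega(r)\le r$, and $\kappa$, $n\eta_0$, $\eta_0/r_1$ are fixed powers of $\ell$, the theorem follows for large enough $b$. ■

## 3 RESTARTS AND RANDOM SEARCH

In this section a good sample is fixed, and probabilities refer to the choices of the algorithm. The letter $b'$ denotes an exponent depending only on $p$ and $\alpha$.

Since $\omega(r)/\sqrt r$ is nondecreasing, $\rho(a\eta)\le a^2\rho(\eta)$ for $a\ge1$. So (3) gives, for every $\eta>0$,

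$$\operatorname{Ball}\big(\theta^*,K^{-2}\rho(\eta)\big)\subset\{f\le w^*+\eta\}\subset\operatorname{Ball}\big(\theta^*,K^2\rho(\eta)\big). \tag{11}$$

We first consider gradient methods. A *descent with tolerance $s$* is a finite sequence of points in which each step has length at most $c_0s$ and lowers $f$ by at least $s$ times its length. Here $c_0>0$ is a constant depending on $P$ and $p$. This models any method that takes short steps and stops when the available slope falls below $s$. The steps may otherwise depend on the data in any way.

**Theorem 2.** *Assume (H1)–(H3) and take a good sample. Fix a ball $\Omega$ with $\theta_0$ in its interior, and let $1/\ell\le s\le1$. Start at a uniform point of $\Omega$ and run any descent with tolerance $s$. For $1/n\le\eta\le1$, the probability $\pi$ of ending with $f\le w^*+\eta$ satisfies*
$$\ell^{-b'}\rho(\eta)^p\le\pi\le\ell^{b'}\rho(\eta)^p,\qquad\text{where }\rho(\eta)=\min(n\eta^2,\sqrt\eta\,).$$
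*The upper bound also holds if the start is the exact fit to $p$ observations chosen at random.*

**Proof:** The lower bound is the probability of starting in the smaller ball of (11).

For the upper bound, let $C_2$ be the constant in Lemma 1(v). Take $c_0=1/(8C_2)$, and put $R=K^2\ell^4\rho(\eta)$, so that $R\ge\ell^4/n$. We may assume that $R\le c_0s$, since otherwise the claimed bound exceeds 1 for large $b'$.

Suppose that a successful run visits a point at distance $r\in[R,2c_0s]$ from $\theta^*$. By (11) the run ends within $r/2$ of $\theta^*$, so $f$ subsequently falls by at least $sr/2$. But by Lemma 1(v), the amount by which it can fall is at most
$$sr/4+2C_2\,r\,\ell^{-3/2}<sr/2.$$
So a successful run never visits this annulus. Its steps are too short to jump over it. It must therefore start within $R$ of $\theta^*$, which has probability at most $CR^p$.

An exact fit to $p$ observations lies within $R$ of $\theta^*$ only if all of them satisfy $d_{\theta^*,0}(z_i)\le R$. By (4) and (6), at most $CnR$ observations do. The probability is again at most $CR^p$. ■

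The expected number of independent starts is $1/\pi$. For any accuracy $\eta\le1/n$, and in particular for the exact optimum, it is at least $n^p/\ell^{b'}$. This confirms the pessimism of [1] about gradient steps.

Line searches behave quite differently, provided that each one minimizes over the whole line.

**Algorithm L:**

- $\theta\leftarrow$ any starting point
- repeat $T$ times
  - choose a uniform random unit vector $v$
  - $\theta\leftarrow$ a global minimizer of $f$ on the line $\theta+\mathbb Rv$
- refit at $\theta$

One can even dispense with the line search, by restarting from the best point so far at a random scale.

**Algorithm J:**

- $\theta\leftarrow$ any starting point
- repeat $T$ times
  - choose $j\in\mathbb Z$ with probability proportional to $1/(1+j^2)$
  - choose $v$ uniformly in the unit ball
  - if $f(\theta+2^jv)<f(\theta)$, then $\theta\leftarrow\theta+2^jv$
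- refit at $\theta$

**Theorem 3.** *Assume (H1)–(H3), take a good sample, and start either algorithm at any $\theta$ with $|\theta|\le n$. The expected number of iterations until $f(\theta)\le w^*+1/(Kn)$ is at most $\ell^{b'}$. Consequently, if $T\ge\ell^{b'+1}$, the output is exactly $\theta^*$ with probability at least $1-1/\ell$.*

**Proof:** Let $\eta=f(\theta)-w^*$ be the current gap. It never increases, and by (3) it is initially at most $2Kn$. So $O(\log n)$ halvings bring it below $1/(Kn)$.

By (11), the current point is within $K^2\rho(\eta)$ of $\theta^*$. Also the gap is at most $\eta/2$ throughout the ball $U$ of radius $\rho(\eta)/(4K^2)$ about $\theta^*$.

In Algorithm L, the line meets $U$ whenever $v$ is within angle $1/(4K^4)$ of the direction to $\theta^*$. This has probability at least $cK^{-4(p-1)}$.

In Algorithm J, consider the integer $j$ with $2K^2\rho(\eta)\le2^j<4K^2\rho(\eta)$. While $1/(Kn)\le\eta\le2Kn$, we have $|j|=O(\log n)$, so this $j$ is chosen with probability at least $c/\log^2n$. The ball of radius $2^j$ about the current point contains $U$. The trial point then falls in $U$ with probability at least $(16K^4)^{-p}$.

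In either case the expected wait for a halving is at most a fixed power of $\ell$. The last assertion follows from Markov's inequality and Theorem 1. ■

The proof is unaffected if further steps that do not increase $f$ are inserted, such as a local descent from each trial point. An evaluation of $f$ is a selection problem, and a refit is a linear program in fixed dimension. Each takes $O(n)$ arithmetic operations [15]. With $\ell=\log n$, Algorithm J therefore costs $n(\log n)^{O(1)}$.

The same structure measures the sensitivity of the fit to a few altered observations, a concern raised by Hettmansperger and Sheather [16]. Note that $\rho(k/n)$ equals $k^2/n$ for $1\le k\le n^{1/3}$, and $\sqrt{k/n}$ for $n^{1/3}\le k\le n$. The second regime is familiar from maximum bias calculations [17].

**Corollary.** *Assume (H1)–(H3), take a good sample, and let $1\le k\le cn$. After any replacement of $k$ observations, every LMS fit is within $\ell^{11}\rho(k/n)$ of $\theta^*$. If $k\ge\ell^2$, some replacement of $k$ observations puts every LMS fit at distance at least $\ell^{-4}\rho(k/n)$ from $\theta^*$.*

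**Proof:** A replacement changes each count by at most $k$. By the lower bound in Lemma 1(ii), the new minimum is at most $w^*+C(k+\ell)/n$. By the upper bound there, every new minimizer $\theta'$ has $\Delta(\theta')\le C(k+\ell)/n$ in the original sample. For small $c$, Lemma 1(iv) forces $|\theta'-\theta^*|<1$. Then (10) gives
$$|\theta'-\theta^*|\le\max\big(r_1,\rho(C\ell^5k/n)\big)\le\ell^{11}\rho(k/n).$$

For the converse, put $r=\rho(k/(n\ell^2))\ge\ell^{-4}\rho(k/n)$ and $\theta=\theta^*+re_1$, where $e_1=(1,0,\ldots,0)$. By Lemma 1(v), $n\Delta(\theta)\le Ck/\ell$. At most $C\ell$ observations lie on the boundary of a strip, so $N(\theta,w)\ge h-k$ for some $w<w^*$.

Replace $k$ observations outside $S(\theta,w)$ by copies of $(e_1,\ e_1\cdot\theta+w)$. The new minimum is at most $w<w^*$, so every new optimal strip must contain this point. Its intercept therefore exceeds that of $\theta^*$ by at least $r$. ■

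Several limitations remain. The searches find the optimum but do not certify it. The exponents of $\log n$ in our proofs are large, so the results describe growth with $n$ and do not prescribe $T$ for a particular sample size. Theorem 2 does not cover descents that follow arbitrarily small slopes. Finally, we have proved nothing about degenerate population fits, or about $p$ growing with $n$.
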